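\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dp}{\Delta_{\rm perm}}

\title{\LARGE\bf Quantum Clique Gossiping on Arbitrary Schedules:\\ From Reduced States to the Network State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum clique gossiping symmetrizes a network of $n$ qubits by averaging over permutations of small cliques. Its one-qubit reduced states follow classical gossiping, but the effect of cliques on the entangled network state was left open. For large $n$, we bound the convergence of the network state by that of its reduced states, on every topology and for every order of the updates. First, for cliques of at most $n^{1/5}$ nodes, a schedule that contracts the two-qubit errors by a factor $\nu\geq 1/n$ contracts the network error by $\nu^c$ in Hilbert--Schmidt norm, with an absolute $c>0$. Next, for cliques of bounded size $k$, any $O_k(\log n)$ successive halvings of the two-qubit errors bring every state within $n^{-2}$ of consensus in trace norm. Both results allow arbitrary mixtures of permutations inside the cliques. For independently drawn cyclic cliques of bounded size, we determine the time needed to reach this accuracy up to a factor depending only on $k$. Finally, for cyclic cliques of a fixed size $k$, the quantum and classical consensus times agree up to a constant factor on all periodic schedules if and only if $k$ is prime. For a general transitive group acting on the cliques, the criterion is primitivity.
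\end{abstract}

\section{Introduction}

Quantum gossip algorithms drive a network of qubits to a permutation-invariant state through local interactions \cite{MST}. Li, Li, Wu and Qi \cite{LLWQ} carried classical clique gossiping \cite{clique} over to this setting by averaging over the powers of a cyclic permutation of a clique. The one-qubit reduced states then obey the classical algorithm and enjoy all of its acceleration, including finite-time convergence. The network state behaves differently. Pairwise gossiping cannot symmetrize more than two qubits in finite time \cite{SLJJ}, and in the simulations of \cite{LLWQ} larger cliques are not always faster. That paper closes by asking how cliques affect the state of the entire network.

Most of what is known concerns pairs of nodes drawn independently at random. There the theorem of Caputo, Liggett and Richthammer \cite{CLR}, formerly Aldous' conjecture, shows that the quantum and classical rates coincide; see also \cite{Jaf}. Kozma and Puder conjectured that finitely many families of representations control the spectral gap of every symmetric walk on permutations up to a constant \cite{PP}. A spectral gap alone, however, gives a bound in trace norm only at the cost of a factor $n$ in time. For swaps on a graph with gap $\gamma$, Oliveira \cite{Oli} conjectured a mixing time $O(\gamma^{-1}\log n)$. Alon \cite{Alon} gives $O(\gamma^{-1}\log^2 n)$ for permutations and $O(\gamma^{-1}\log n)$ for classical bit strings.

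Deterministic schedules are harder, because their operators are ordered products and may converge much faster than any gap suggests. The finite-time schedule on the hypercube is the Thorp shuffle. Its first polylogarithmic bound is due to Morris \cite{Morris}, and its optimal order was obtained only recently \cite{Thorp}. Cliques add a further difficulty: a cyclic permutation moves several qubits together and may keep them correlated forever.

This paper treats arbitrary topologies and arbitrary schedules on large networks. Two-qubit reduced states control the contraction of the network state for cliques of up to $n^{1/5}$ nodes (Theorem \ref{thm1}). For cliques of bounded size they also control convergence in trace norm (Theorems \ref{thm2} and \ref{thm4}). We then find exactly when one qubit suffices (Theorem \ref{thm3}). With cyclic cliques of a fixed prime size, every periodic schedule symmetrizes the quantum network within a constant multiple of its classical consensus time. With any composite size this fails.

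\section{Main Results}

\subsection{Quantum Networks and Schedules}

Each node of $\V=\{1,\dots,n\}$ holds a qubit. For $\pi\in S_n$, the unitary $U_\pi$ moves the content of node $i$ to node $\pi(i)$. A \emph{step} consists of a clique $e_t\subseteq\V$ and a random permutation $\xi_t$ of $e_t$, with an arbitrary law, extended by the identity. It acts on the density operator by
\begin{equation}\label{sys}
\rho(t)=\E\big[U_{\xi_t}\rho(t-1)U_{\xi_t}^\dag\big].
\end{equation}
It is a \emph{group step} if $|e_t|\ge2$ and $\xi_t$ is uniform on a transitive group of permutations of $e_t$. The algorithm of \cite{LLWQ} uses \emph{cyclic steps}, whose group is generated by one cycle through $e_t$.

A \emph{schedule} is a finite sequence of steps $t=1,\dots,T$. With independent $\xi_t$ and $\sigma=\xi_T\cdots\xi_1$, its channel and the consensus channel are
$$
\Phi(\rho)=\E\big[U_\sigma\rho U_\sigma^\dag\big],\qquad \bar\Phi(\rho)=\frac1{n!}\sum_{\pi\in S_n}U_\pi\rho U_\pi^\dag .
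$$
The one- and two-qubit reduced states satisfy
$$
\rho_x(T)=\sum_a\PP(\sigma a=x)\rho_a(0),\qquad
\rho_{xy}(T)=\sum_{a\neq b}\PP(\sigma a=x,\sigma b=y)\rho_{ab}(0).
$$
Let $\nu_1$ and $\nu_2$ be the Euclidean operator norms of these two doubly stochastic matrices on vectors with zero sum. For group steps, $\nu_1$ is the contraction factor of classical clique gossiping. For the network state put
$$
\nu_\ast=\max_{X\ne0}\frac{\|\Phi(X)-\bar\Phi(X)\|_F}{\|X\|_F},\qquad
\Delta=\max_{\rho}\|\Phi(\rho)-\bar\Phi(\rho)\|_1 ,
$$
where $\|\cdot\|_F$ is the Hilbert--Schmidt norm, $\|\cdot\|_1$ is the trace norm, and $\rho$ ranges over all states.

Let $\Gamma_\lambda$ be the irreducible unitary representation of $S_n$ with Young diagram $\lambda$. The operators on $n$ qubits form the representation $(\mathbb C^4)^{\otimes n}$, whose constituents are the $\Gamma_\lambda$ with at most four rows. Hence
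\begin{equation}\label{four}
\nu_1\le\nu_2\le\nu_\ast=\max\big\{\|\E\,\Gamma_\lambda(\sigma)\|:\ \lambda\neq(n)\text{ has at most four rows}\big\}.
\end{equation}
All three factors are submultiplicative under concatenation of schedules.

Our trace-norm bounds come from a stronger estimate. Let $\Dp$ be the $\ell^1$ distance between the laws of $\sigma$ and $\sigma\upsilon$, where $\upsilon$ is an independent uniform even permutation. For $n\geq5$ the sign representation has more than four rows, so averaging over even permutations already gives $\bar\Phi$. Thus $\Delta\le\Dp$, and the same bound holds when the network is entangled with a reference system. Adding steps never increases $\Dp$.

\subsection{Deterministic Schedules}

The first result reduces a problem of dimension $4^n$ to one of dimension $n(n-1)$. Its constant does not depend on the size of the cliques.

\begin{theorem}\label{thm1}
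There are absolute constants $c>0$ and $n_0$ such that, for $n\geq n_0$, every schedule whose cliques have at most $n^{1/5}$ nodes satisfies
$$
\nu_2\le\nu_\ast\le\max\{\nu_2,1/n\}^{c}.
$$
\end{theorem}

Some bound on the cliques is needed. For $n=p+1$ with $p$ a large prime, two $p$-cycles generate $\mathrm{PSL}_2(p)$. This group is transitive on ordered pairs but too small to be transitive on sets of size $n/2$. Alternating the two cyclic steps gives $\nu_2\to0$ while $\nu_\ast=1$.

\begin{theorem}\label{thm2}
For every $k\ge2$ there are $C_k$ and $n_k$ with the following property. Let $n\ge n_k$, and let a schedule with cliques of at most $k$ nodes be a concatenation of at least $C_k\log n$ schedules, each having $\nu_2\le1/2$. Then $\Delta\le\Dp\le n^{-2}$.
\end{theorem}

The pieces may all be different, and no reversibility is assumed. In particular, a period with $\nu_2<1$ needs to be repeated only $O_k(\log n/(1-\nu_2))$ times.

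We next ask when the classical algorithm alone decides. For a schedule repeated periodically, let $T_{\rm red}$ be the least number of periods after which $\|\rho_i-\frac1n\sum_j\rho_j(0)\|_1\le n^{-2}$ for all $i$ and all initial states. Let $T_{\rm full}$ be the least number after which $\Delta\le n^{-2}$. Taking partial traces gives $T_{\rm red}\le T_{\rm full}$. A transitive group is \emph{primitive} if it preserves no nontrivial partition of the points. Symmetric groups are primitive, and the group generated by a $k$-cycle is primitive exactly when $k$ is prime.

\begin{theorem}\label{thm3}
Fix $k\geq2$.

\noindent(i) There are $C_k$ and $n_k$ such that the following holds for $n\geq n_k$ and schedules of group steps with primitive groups on at most $k$ nodes. Any concatenation of at least $C_k$ such schedules, each having $\nu_1\le1/n$, satisfies $\Delta\le\Dp\le n^{-2}$. In particular, every such periodic schedule satisfies
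$$
T_{\rm red}\le T_{\rm full}\le C_kT_{\rm red}.
$$

\noindent(ii) Let $H$ be a transitive imprimitive group on $k$ points. For infinitely many $n$ there is a schedule of group steps, all using copies of $H$, with $T_{\rm red}=1$ and $T_{\rm full}=\infty$. After any $r\ge1$ steps on at most $k$ nodes each are appended to its period, one still has $T_{\rm red}=1$ and $T_{\rm full}>n/(4kr)$.
\end{theorem}

For the $k$-regular algorithm of \cite{LLWQ}, the classical consensus time therefore determines the order of the quantum one on all periodic schedules if and only if $k$ is prime.

\subsection{Random Schedules}

Now draw the steps independently from an arbitrary probability distribution on group steps. Let $1-\gamma_2$ and $1-\gamma_\ast$ be the values of $\nu_2$ and $\nu_\ast$ for one step averaged over this choice. A group step is an orthogonal projection, so $1-\gamma_\ast$ is the worst-case mean-square contraction of the network error in one step. In the uniform model this is the rate that \cite{LLWQ} expresses through a matrix of size $4^n$.

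\begin{theorem}\label{thm4}
Suppose the cliques have at most $k$ nodes and $\gamma_2>0$.

\noindent(i) If $n\geq n_0$ and $k\le n^{1/5}$, then $c\gamma_2\le\gamma_\ast\le\gamma_2$, where $c>0$ and $n_0$ are absolute.

\noindent(ii) For $n\ge n_k$, the least number of steps after which $\E\Delta\le n^{-2}$ lies between $\gamma_2^{-1}\log n$ and $C_k\gamma_2^{-1}\log n$. The same holds for $\E\Dp$.
\end{theorem}

In (ii) the initial state may be chosen after the cliques have been drawn. For $k=2$, part (ii) together with \cite{CLR} gives Oliveira's bound for the lazy interchange process.

\subsection{Example}\label{sec:ex}

Let $\V=\mathbb Z_k^d$, so that $n=k^d$. A \emph{sweep} has $d$ rounds, and round $i$ applies a cyclic step to every line in direction $i$. This is the finite-time schedule of \cite{clique,LLWQ}: it has $nd/k$ steps and $\nu_1=0$. Section \ref{sec:exproof} derives two statements about the network state, both for large $n$.

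\begin{itemize}
\item[(a)] If $d\geq5$, two sweeps give $\nu_\ast\le n^{-c/3}$, with $c$ from Theorem \ref{thm1}. The convergence exponent per step is thus at least $(c/6)\,k\log k/n$.
\item[(b)] For each fixed $k$, prime or composite, $O_k(1)$ sweeps give $\Dp\le n^{-2}$.
\end{itemize}
For $k=2$, statement (b) recovers the optimal order for the Thorp shuffle \cite{Thorp}.

\section{Methods}

Several ingredients have precedents. Conditioning one card on the trajectories of others comes from \cite{Morris,MRS}, and Lemma \ref{lem:reveal} is a revealment estimate in the spirit of \cite{SS}. Treating small representations through tuples and large ones through characters follows Kassabov \cite{Kas}. The exponent $1/2$ in Lemma \ref{lem:prim} is the one in the inequality of Carlen, Lieb and Loss \cite{CLL}. We believe that Lemma \ref{lem:fourier}, and the plan of first mixing a large fraction of the cards, are essentially those used for the Thorp shuffle in \cite{Thorp}, and we claim no priority for them.

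Besides standard representation theory we use two published estimates. Let $\chi_\lambda$ and $D_\lambda$ be the character and dimension of $\Gamma_\lambda$, and let $\lambda_1,\lambda_1'$ be the lengths of the first row and column. Roichman \cite{Roi} proved that there are absolute $b_0>0$ and $q_0<1$ such that, for large $n$ and every $g\in S_n$ moving exactly $s$ points,
\begin{equation}\label{roi}
|\chi_\lambda(g)|/D_\lambda\le\max\{q_0,\lambda_1/n,\lambda_1'/n\}^{b_0s}.
\end{equation}
Liebeck and Shalev \cite{LS} proved that, for each fixed $s>0$,
\begin{equation}\label{zeta}
\sum_{\lambda\vdash n}D_\lambda^{-s}=2+O(n^{-s}).
\end{equation}

Throughout, $n$ is sufficiently large and $k$ bounds the sizes of the cliques. We write $\delta_x$ for the unit vectors of $\mathbb R^{\V}$ and identify a permutation with its matrix. Put
$$
\sigma_t=\xi_t\cdots\xi_1,\qquad W_t=\E\xi_t,\qquad W_{>t}=W_T\cdots W_{t+1},\qquad W=W_{>0}.
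$$
Node $a$ initially carries the \emph{label} $a$, which is at $\sigma_ta$ after step $t$. The labels taking part in step $t$ form the set $\Lambda_t=\sigma_{t-1}^{-1}e_t$.

Fix a set $A$ of labels and let $F=\V\setminus A$. Call step $t$ \emph{revealed} if $\Lambda_t$ meets $A$, and \emph{free} otherwise. Let $\G$ be the $\sigma$-field generated by the times and outcomes of the revealed steps. Free steps do not move labels of $A$, so the status of each step is decided by the outcomes of earlier revealed steps. An atom of $\G$ therefore prescribes the revealed outcomes and places no condition on the others. Given $\G$, the free steps are independent with their original laws.

It follows that $\Xi^A=\E[\sigma\mid\G]$ is the ordered product of $\xi_t$ at revealed steps and $W_t$ at free steps. This matrix is doubly stochastic. It maps vectors supported on $F$ to vectors supported on $\sigma F$, and $\one_F$ to $\one_{\sigma F}$. Under concatenation these matrices multiply, with $A$ replaced by its current position.

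For $a\in F$ put $u_{A,a}=\delta_a-\one_F/|F|$. For distinct $a_1,\dots,a_j$, let $\mathrm d(a_1,\dots,a_j)$ be the total variation distance of $(\sigma a_1,\dots,\sigma a_j)$ from a uniform tuple of distinct nodes. With $A_i=\{a_1,\dots,a_{i-1}\}$,
\begin{equation}\label{chain}
\mathrm d(a_1,\dots,a_j)\le\frac{\sqrt n}{2}\sum_{i=1}^j\E\big\|\Xi^{A_i}u_{A_i,a_i}\big\|.
\end{equation}
To see this, couple the coordinates one at a time. The $i$th error is at most the mean distance of the law of $\sigma a_i$, given the earlier coordinates, from the uniform law on the remaining nodes. By convexity, conditioning on all of $\G$ can only increase it.

We will also use the bound $\|B\|^2\le\|B\|_{1\to1}\|B\|_{\infty\to\infty}$. If $K_j$ is the transition matrix of $\sigma$ on $j$-tuples of distinct nodes, it gives
\begin{equation}\label{schur}
\big\|K_j|_{\one^\perp}\big\|\le2\max_{a_1,\dots,a_j}\mathrm d(a_1,\dots,a_j)^{1/2}.
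\end{equation}

Define
$$
\theta_t(x)=\E\|W_{>t}(\xi_t-W_t)\delta_x\|^2,\qquad
M(a,b)=\sum_t\E\big[\theta_t(\sigma_{t-1}a)\one_{\{b\in\Lambda_t\}}\big].
$$
Note that $\theta_t$ vanishes outside $e_t$.

\begin{lemma}\label{lem:reveal}
For every $a$ we have $\sum_bM(a,b)\le k$. For $u$ supported on $F$ and for $a\in F$,
\begin{align}
\E\|\Xi^Au\|^2&\le\|Wu\|^2+k\sum_{x\in F,\,y\in A}M(x,y)u_x^2,\label{rev1}\\
\E\|\Xi^A\delta_a\|^2&\le1-\sum_t\E\big[\theta_t(\sigma_{t-1}a)\one_{\{t\text{ free}\}}\big].\label{rev2}
\end{align}
\end{lemma}

\begin{proof}
The martingale $W_{>t}\sigma_tu$ runs from $Wu$ to $\sigma u$, with increments $I_t=W_{>t}(\xi_t-W_t)\sigma_{t-1}u$. For $u=\delta_a$, orthogonality gives
\begin{equation}\label{total}
\sum_t\E\,\theta_t(\sigma_{t-1}a)=1-\|W\delta_a\|^2 .
\end{equation}
Since $|\Lambda_t|\le k$, the first claim follows.

Given $\G$, the increment at a free step has mean zero. The event that $t$ is revealed is known before step $t$, so the variables $\one_{\{t\text{ revealed}\}}I_t$ are also martingale differences. Jensen's inequality gives
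$$
\E\|\Xi^Au\|^2\le\E\Big\|Wu+\sum_t\one_{\{t\text{ revealed}\}}I_t\Big\|^2
=\|Wu\|^2+\sum_t\E\big[\one_{\{t\text{ revealed}\}}\|I_t\|^2\big].
$$
For $u=\delta_a$ this and (\ref{total}) give (\ref{rev2}). In general, by Cauchy--Schwarz, the mean of $\|I_t\|^2$ given the past is at most $k\sum_x\theta_t(\sigma_{t-1}x)u_x^2$. Bounding the indicator by $\sum_{y\in A}\one_{\{y\in\Lambda_t\}}$ gives (\ref{rev1}).
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

Call a schedule \emph{good} if $\nu_2\le n^{-2}$. Its \emph{reversal} uses $\xi_T^{-1},\dots,\xi_1^{-1}$ in this order. The reversal produces $\sigma^{-1}$ and the adjoint operators, so it is good too. We first prove that, for an absolute $L_0$,
\begin{equation}\label{L0}
\text{any concatenation of $L_0$ good schedules has }\nu_\ast\le1/n .
\end{equation}
Put $j=\lfloor n^{11/20}\rfloor$.

\medskip\noindent\emph{Mixing $j$ labels.} Let $|A|\le j$, and let $u$ have zero sum and be supported on $F$. After one good schedule put $u'=\Xi^Au$ and $A'=\sigma A$. Every two-label transition probability is at most $3n^{-2}$. Thus for $x\ne y$, by Jensen's inequality,
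$$
\E\big[(u'_x)^2\one_{\{y\in A'\}}\big]\le\sum_{a\in F,\,b\in A}u_a^2\,\PP(\sigma a=x,\sigma b=y)\le3jn^{-2}\|u\|^2 .
$$
Apply (\ref{rev1}) to a second good schedule and use $\sum_{x,y}M(x,y)\le kn$. The two schedules together multiply the expected squared norm by at most
$$
n^{-4}+3k^2j/n\le4n^{-1/20}.
$$
This holds for all such $A$ and $u$, so it can be iterated. By (\ref{chain}), there is an absolute $L_1$ such that $L_1$ good schedules give $\mathrm d\le1/n$ for every tuple of at most $j$ labels. By reversal, the same is true of the inverse permutation.

Now take $L_1$ good schedules, with permutation $\tau$, followed by one more, with permutation $\sigma$. Let $\Gamma=\Gamma_\lambda$ be nontrivial with at most four rows. We claim that
\begin{equation}\label{sixth}
\|\E\,\Gamma(\sigma\tau)\|\le n^{-1/6}.
\end{equation}
If $\lambda_1\geq n-j$, then $\Gamma$ occurs in the action on $j$-tuples and (\ref{schur}) proves the claim. Assume from now on that $\lambda_1<n-j$.

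\medskip\noindent\emph{A random permutation on few labels.} For each step of the last schedule take independent copies $\xi_t^0,\xi_t^1$, and let a fair bit $\epsilon_t$ choose between them. Write $\sigma_t^i=\xi_t^i\cdots\xi_1^i$ and $g_t=(\sigma_t^0)^{-1}\xi_t^1\sigma_{t-1}^0$. Each $g_t$ moves at most $k$ points, and
$$
\sigma=\sigma_T^0w_T,\qquad w_t=g_t^{\epsilon_t}\cdots g_1^{\epsilon_1}.
$$
Let $B_t$ be the union of the supports of $g_1,\dots,g_t$. A point outside $B_T$ has the same image under the independent permutations $\sigma^0_T$ and $\sigma^1_T$. The expected number of points with equal images is $\|W\|_F^2\le2$, so $|B_T|\geq n/2$ with probability at least $1-4/n$.

Condition on all the copies, and suppose this event holds. Let $s$ be the first time with $|B_s|\geq j/2$, and write $B=B_s$ and $w=w_s$. Then $|B|\le j$, and $w$ is supported on $B$.

Let $w'$ be an independent copy of $w$, and let $Z=\#\{a\in B:wa=w'a\}$. Condition on $w'$. For $a\in B$, flipping the bit of the first $g_t$ that moves $a$ changes $wa$. Hence $\E Z\le|B|/2$.

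To bound the variance, expose the bits in order. Bit $t$ changes the conditional probability of $\{wa=w'a\}$ only if $g_t$ moves $w_{t-1}a$, which happens for at most $k$ labels. Cauchy--Schwarz on each martingale increment gives
$$
\operatorname{Var}Z\le k\sum_{a\in B}\operatorname{Var}\one_{\{wa=w'a\}}\le k|B|/4 .
$$
By Chebyshev's inequality, $w^{-1}w'$ moves at least $|B|/4\geq j/8$ points, except with probability $8k/j$. Now (\ref{roi}) gives
\begin{equation}\label{char}
\E\,\chi_\lambda(w^{-1}w')/D_\lambda\le8k/j+\exp\big(-b_0j^2/(8n)\big).
\end{equation}

\medskip\noindent\emph{Averaging over $\tau$.} Let $f$ be a unit vector. The bits after time $s$ act by contractions, so
$$
\|\E_\epsilon\Gamma(\sigma)\,\Gamma(\tau)f\|^2\le\|\E_\epsilon\Gamma(w)\,\Gamma(\tau)f\|^2=\E_{w,w'}\big\langle f,\Gamma(\tau^{-1}w^{-1}w'\tau)f\big\rangle .
$$
The right side lies in $[0,1]$ and depends on $\tau$ only through $\tau^{-1}|_B$. Replacing $\tau$ by a uniform permutation changes its mean by at most $1/n$. By Schur's lemma, the new mean is the left side of (\ref{char}). Averaging over the copies gives
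$$
\|\E\,\Gamma(\sigma\tau)f\|^2\le5/n+8k/j+\exp\big(-b_0j^2/(8n)\big)\le n^{-1/3}.
$$
This proves (\ref{sixth}), and hence (\ref{L0}) with $L_0=6(L_1+1)$.

\medskip\noindent\emph{General schedules.} Let $\nu=\max\{\nu_2,1/n\}$. We may assume $\nu<1$. Put $m=\lceil\log n/\log(1/\nu)\rceil\le2\log n/\log(1/\nu)$. Follow the schedule by its reversal, and repeat this pair $m$ times. The result is good. The pair has positive semidefinite operators, whose norms multiply exactly under repetition. So (\ref{L0}) gives $\nu_\ast^{2mL_0}\le1/n$, and therefore $\nu_\ast\le\nu^{1/(4L_0)}$. The lower bound is (\ref{four}). \qed

\subsection{Proof of Theorem \ref{thm2}}

The first lemma shows that it is enough to mix seven eighths of the labels. For a law $\mu$ on $S_n$, let $\eta(\mu)$ be the average of $\mathrm d$ over all tuples of $n-\lfloor n/8\rfloor$ distinct labels.

\begin{lemma}\label{lem:fourier}
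A product of independent permutations with laws $\mu_1,\dots,\mu_{16}$ has
$$
\Dp\le40\sum_{l=1}^{16}\eta(\mu_l)+O(n^{-4}).
$$
\end{lemma}

\begin{proof}
Consider one law $\mu$. By averaging, there are eight disjoint sets of size $\lfloor n/8\rfloor$ whose complements have distances $\mathrm d$ summing to at most $8\eta(\mu)$. Let $G_1,\dots,G_8$ be the symmetric groups of these sets. The restriction of $g$ to the $i$th complement specifies the coset $gG_i$.

Delete from $\mu$ every coset of every $G_i$ whose mass exceeds twice its uniform mass. The remaining measure $\mu'\le\mu$ has lost mass at most $16\eta(\mu)$.

Let $\Gamma$ be irreducible of dimension $D$, and let $v,v'$ be unit vectors. Every constituent of $\Gamma$ under $G_1\times\dots\times G_8$ is a tensor product with some factor of dimension at most $D^{1/8}$. So there is an orthogonal decomposition $v=v_1+\dots+v_8$ in which $v_i$ involves only $G_i$-types $\alpha$ with $D_\alpha\le D^{1/8}$. The span $E_i$ of $\Gamma(G_i)v_i$ is a quotient of the regular representation of $G_i$. By (\ref{zeta}),
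$$
\dim E_i\le\sum_{D_\alpha\le D^{1/8}}D_\alpha^2\le D^{3/8}\sum_\alpha D_\alpha^{-1}\le3D^{3/8}.
$$
Let $P_g$ be the orthogonal projection onto $\Gamma(g)E_i$. It depends only on $gG_i$, and its uniform average is $(\dim E_i/D)I$. Therefore
$$
\sum_g\mu'(g)|\langle v',\Gamma(g)v_i\rangle|^2\le\|v_i\|^2\sum_g\mu'(g)\|P_gv'\|^2\le6D^{-5/8}\|v_i\|^2 .
$$
Cauchy--Schwarz over $g$ and over $i$ gives $\|\sum_g\mu'(g)\Gamma(g)\|\le7D^{-5/16}$.

Now convolve the sixteen truncated measures. The result is dominated by the law of the product, and its missing mass is $\omega\le16\sum_l\eta(\mu_l)$. The target law in the definition of $\Dp$ has the same trivial and sign coefficients as the product, and all its other Fourier coefficients vanish. Cauchy--Schwarz and Plancherel's formula give
$$
\Dp\le\omega+\Big(2\omega^2+7^{32}\sum_{D_\lambda>1}D_\lambda^{2-10}\Big)^{1/2}.
$$
An application of (\ref{zeta}) finishes the proof.
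\end{proof}

For $m\geq n/10$, choose a uniform $m$-set $F$ and a uniform $a\in F$, independently of the steps, and let $A=\V\setminus F$. The \emph{collision probability} of a schedule is the maximum over these $m$ of $\E\|\Xi^A\delta_a\|^2$. If the schedule is random, it is included in $\G$ and in this expectation.

Put $q=11^{-k}$. We shall use the following elementary fact for fixed $k$.
\begin{itemize}
\item[($*$)] Given $a$ and the membership in $F$ of at most $\sqrt n$ labels, any $k$ further labels all lie in $F$ with probability at least $q$.
\end{itemize}

A collision bound is an average over starting points, whereas the current error may be correlated with the revealed set. The next lemma removes this correlation. The space needed for this has only four-row constituents, so contraction of the qubit network is enough.

\begin{lemma}\label{lem:dense}
Concatenate $32L$ deterministic or independent random schedules. Suppose that each odd-numbered one has $\nu_\ast\le\varepsilon\le1$ for its averaged channel, and each even-numbered one has collision probability at most $\phi$. Then
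$$
\E\Dp=O\big(n^{3/2}(\phi+2\sqrt\varepsilon)^{L/2}+n^{-4}\big).
$$
\end{lemma}

\begin{proof}
Fix $m\geq n/10$. Let $\Pi(F)$ be the orthogonal projection onto the zero-sum vectors supported on $F$. Consider functions $X$ from $m$-sets to real symmetric matrices with $X(F)=\Pi(F)X(F)\Pi(F)$. Give them the inner product and group action
$$
\langle X,X'\rangle=\frac{\E_F\operatorname{tr}\big(X(F)X'(F)\big)}{m-1},\qquad (gX)(F)=gX(g^{-1}F)g^\top .
$$
The stabilizer of $F$ acts irreducibly on the range of $\Pi(F)$, so the invariant vectors are the multiples of the unit vector $\Pi$. This space embeds in the functions of triples $(F,x,y)$ with $x,y\in F$. Such a triple is a colouring of $\V$ with at most four colours, so only diagrams with at most four rows occur. By (\ref{four}), the averaged action $\mathcal K$ of an odd-numbered schedule satisfies
\begin{equation}\label{iso}
\|\mathcal KX-\langle X,\Pi\rangle\Pi\|\le\varepsilon\|X\| .
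\end{equation}

Start from $u_{A,a}$ with uniform $(F,a)$, and apply the successive matrices $\Xi$. Write $u$ and $F$ for the current vector and the current free set; the latter remains uniform. Put $X(F)=(m-1)\E[uu^\top\mid F]$, so that $\langle X,\Pi\rangle=\E\|u\|^2$. Initially $X=(1-1/m)\Pi$.

Across any schedule the new vector is $\E[\sigma u\mid\G]$, and the new set $\sigma F$ is $\G$-measurable. Here $\G$ also contains everything revealed earlier. Jensen's inequality for $uu^\top$ shows that the new function satisfies $0\preceq X'\preceq\mathcal KX$ at every set, where $\mathcal K$ is the averaged action of that schedule. In particular $\|X'\|\le\|\mathcal KX\|\le\|X\|$.

For an even-numbered schedule define $R(F)=\Pi(F)\,\E[(\Xi^A)^\top\Xi^A]\,\Pi(F)$. Then $0\preceq R\preceq\Pi$, so $\|R\|\le1$. Since $\Xi^A\one_F=\one_{\sigma F}$ and $\|\Xi^A\delta_a\|\le1$,
$$
\langle R,\Pi\rangle=\frac{m\,\E\|\Xi^A\delta_a\|^2-1}{m-1}\le\phi .
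$$
Let $x=\langle X,\Pi\rangle$ and $y=\|X\|$ before an odd--even pair of schedules, and let $x'',y''$ be their values after it. By (\ref{iso}),
$$
x''=\langle R,X'\rangle\le\langle R,\mathcal KX\rangle\le\phi x+\varepsilon y,\qquad
y''\le\|\mathcal KX\|\le x+\varepsilon y .
$$
Thus $x''+\sqrt\varepsilon\,y''\le(\phi+2\sqrt\varepsilon)(x+\sqrt\varepsilon\,y)$. After $L$ pairs, $\E\|u\|^2\le2(\phi+2\sqrt\varepsilon)^L$. Averaging (\ref{chain}) over tuples gives $\E\eta\le n^{3/2}(\phi+2\sqrt\varepsilon)^{L/2}$. Apply Lemma \ref{lem:fourier} to the sixteen groups of $L$ pairs.
\end{proof}

By (\ref{rev2}), (\ref{total}) and ($*$), the collision probability of any schedule is at most
\begin{equation}\label{coll}
1-q\big(1-\E\|W\|_F^2/n\big).
\end{equation}
This is at most $1-q/2$ when $\nu_2\le1/2$. By Theorem \ref{thm1}, a concatenation of $O_k(1)$ such schedules has $\nu_\ast\le\varepsilon:=(q/8)^2$. With these values $\phi+2\sqrt\varepsilon\le1-q/4$, and Lemma \ref{lem:dense} with $L=O_k(\log n)$ proves the theorem. \qed

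\subsection{Proof of Theorem \ref{thm3}}

(i) Primitivity enters only through the following inequality. Put $\kappa=1/(16k^4)$.

\begin{lemma}\label{lem:prim}
Let $\xi$ be uniform on a primitive group acting on $e$, where $|e|\le k$. Let $\ell:e\to[0,\infty)$ have mean $1$ and variance $v$. Put $X=\ell(\xi x)$ for some $x\in e$, and let $X'$ be either $1$ or $\ell(\xi y)$ with $y\in e\setminus\{x\}$. Then
$$
\E(XX')^\alpha\le1-\kappa v\qquad\text{for }\tfrac12\le\alpha\le\tfrac12+\tfrac\kappa4 .
$$
\end{lemma}

\begin{proof}
We first show that $\E(X-X')^2\geq v/k^3$. This is clear if $X'=1$. Otherwise, consider the graph on $e$ whose edges are the images of $\{x,y\}$. Its components form an invariant partition, so it is connected; this is Higman's criterion. A path with fewer than $k$ edges joins a maximum of $\ell$ to a minimum, and each edge has probability at least $k^{-2}$. Cauchy--Schwarz along the path gives the bound, since $(\max\ell-\min\ell)^2\geq v$.

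As $X,X'\le k$, we obtain
$$
\E\sqrt{XX'}=1-\tfrac12\E\big(\sqrt X-\sqrt{X'}\big)^2\le1-\frac{\E(X-X')^2}{8k}\le1-2\kappa v .
$$
Also $\E XX'\le1+v$. By convexity in the exponent, the value at $\alpha=\frac12+s$ is at most $(1-2s)(1-2\kappa v)+2s(1+v)$. For $0\le s\le\kappa/4$ this is at most $1-\kappa v$.
\end{proof}

In the next two lemmas the schedule has primitive group steps and $\nu_1\le1/n$. For $z\in\V$ let $h_t^z(x)=W_{>t}(z,x)$, the probability of going from $x$ at time $t$ to $z$ at time $T$. Then $h_0^z\le2/n$, and $h_{t-1}^z$ is obtained from $h_t^z$ by averaging over $e_t$.

\begin{lemma}\label{lem:meet}
For $a\neq b$ we have $M(a,b)\le4\kappa^{-1}n^{-\kappa/2}$.
\end{lemma}

\begin{proof}
Let $\alpha=\frac12+\frac\kappa4$ and
$$
Z_t=\sum_z\big(h_t^z(\sigma_ta)\,h_t^z(\sigma_tb)\big)^\alpha .
$$
Then $Z_0\le4n^{-\kappa/2}$. If at most one of $a,b$ takes part in step $t$, concavity shows that $Z$ does not increase in conditional mean.

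Suppose both take part. Let $\bar h^z\le1$ be the mean of $h_t^z$ on $e_t$. Apply Lemma \ref{lem:prim} to $h_t^z/\bar h^z$ whenever $\bar h^z>0$. The conditional mean of $Z$ drops by at least
$$
\kappa\sum_{z:\,\bar h^z>0}(\bar h^z)^{2\alpha-2}\operatorname{Var}_{e_t}h_t^z\geq\kappa\sum_z\operatorname{Var}_{e_t}h_t^z=\kappa\,\theta_t(\sigma_{t-1}a).
$$
Summing over $t$ gives $\kappa M(a,b)\le Z_0$.
\end{proof}

\begin{lemma}\label{lem:coll}
The collision probability is at most $n^{-c_k}$ for some $c_k>0$.
\end{lemma}

\begin{proof}
Fix $a$, and let $A$ be random as in the definition. For a target $z$ with $h^z_0(a)>0$, put
$$
Y_t^b=h_t^z(\sigma_tb),\qquad \ell_t=Y_t^a/Y_{t-1}^a,\qquad \mathcal L^z=\prod_{t\text{ free}}\ell_t ,
$$
with $0/0=1$. Let $\Q=\Q_z$ be $\PP$ conditioned on $\sigma a=z$. Given $A$ and $\G$, the product $\mathcal L^z$ is the final value of a nonnegative martingale of mean one. So for any $r>0$, Markov's inequality bounds $p_z=\PP(\sigma a=z\mid A,\G)$ by
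$$
p_z\le1/r+\PP(\sigma a=z,\ \mathcal L^z<r\mid A,\G).
$$
Multiplying by $p_z$ and summing gives
\begin{equation}\label{markov}
\E\|\Xi^A\delta_a\|^2=\E\sum_zp_z^2\le1/r+\max_z\Q_z(\mathcal L^z<r).
\end{equation}

Fix $z$. Call a real random variable $X$ \emph{large} if $\Q(X\le c\log n)\le Cn^{-c}$ for some $c,C>0$ depending only on $k$. By (\ref{markov}), it suffices to show that $\log\mathcal L^z$ is large. Markov's inequality gives the following rule, for $\alpha,\beta>0$ depending only on $k$:
\begin{equation}\label{rule}
\text{if $X$ is large and $\E_\Q e^{\alpha X-\beta X'}\le1$, then $X'$ is large.}
\end{equation}

Under $\Q$, the set $A$ is still independent of the steps, and the law of $\xi_t$ given the past has density $\ell_t$. Let $v_t$ be the variance of $\ell_t$ under $\PP$, given the past. Then $v_t\le k$, and $v_t=0$ unless $a\in\Lambda_t$. From here on, all means are taken under $\Q$.

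\smallskip\noindent\emph{The sum $J=\sum_tv_t$ is large.} The conditional mean of $\ell_t$ is $1+v_t$. Hence $Y_t^a\exp(-\sum_{s\le t}v_s)$ is a supermartingale. Since $Y_T^a=1$, we get $\E_\Q e^{-J}\le2/n$, and the claim follows.

\smallskip\noindent\emph{New partners carry a large part of $J$.} We build a set $S$ of labels, initially empty, without looking at $A$. A step is \emph{fresh} if $a\in\Lambda_t$ and $\Lambda_t$ is disjoint from the current $S$. A fresh step is \emph{selected} with probability $v_t/k$, by an extra coin tossed before $\xi_t$. The labels of $\Lambda_t\setminus\{a\}$ are then added to $S$. Let $J'$ be the sum of $v_t$ over fresh steps, and put
$$
\Theta_t=1+\sum_{b\in S_t}\big(Y_t^b/Y_t^a\big)^{1/2}.
$$

For every $b\neq a$, a step multiplies the conditional mean of $(Y^b/Y^a)^{1/2}$ by at most $1-\kappa v_t$. If $a\notin\Lambda_t$, this is Jensen's inequality. If $a\in\Lambda_t$, the density $\ell_t$ turns the factor into the quantity $\E\sqrt{XX'}$ of Lemma \ref{lem:prim}. Moreover, if $a,b\in\Lambda_t$, the term equals $1$ before the step.

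At a fresh step, the conditional mean of $\Theta_t$ is therefore at most $\Theta_{t-1}+v_t\le\Theta_{t-1}e^{v_t}$. At any other step involving $a$ we have $\Theta_{t-1}\geq2$, and the mean is at most
$$
\Theta_{t-1}-\kappa v_t(\Theta_{t-1}-1)\le\Theta_{t-1}e^{-\kappa v_t/2}.
$$
The remaining steps do not increase the mean. Since $\Theta_T\geq1=\Theta_0$,
$$
\E_\Q\exp\big(\tfrac\kappa2(J-J')-J'\big)\le1 .
$$
By (\ref{rule}), $J'$ is large.

\smallskip\noindent\emph{Many selected steps are free.} Let $N$ count the selected steps, and $N'$ those that are also free. We use that a Bernoulli variable $\zeta$ of mean $p$ satisfies $\E e^{-\zeta}\le e^{-p/2}$ and $\E e^{\zeta}\le e^{2p}$. Applied successively to the selection coins, the first bound gives $\E_\Q e^{J'/(2k)-N}\le1$. So $N$ is large, and so is $N_0=\min\{N,\lfloor\log n\rfloor\}$.

The selected steps have pairwise disjoint sets $\Lambda_t\setminus\{a\}$, and these are independent of $A$. By ($*$), each of the first $N_0$ is free with probability at least $q$, given the status of the earlier ones. Hence $\E_\Q e^{qN_0/2-N'}\le1$, and $N'$ is large.

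\smallskip\noindent\emph{Conclusion.} Let $J''$ be the sum of $v_t$ over free steps. Condition on $A$, so that the status of a step is known before it is taken. The second Bernoulli bound and $k\geq2$ give $\E_\Q e^{N'-J''}\le1$, so $J''$ is large. Finally, by Lemma \ref{lem:prim} with $X'=1$, the conditional mean of $\ell_t^{-1/2}$ is at most $1-\kappa v_t$. Thus
$$
\E_\Q\exp\big(\kappa J''-\tfrac12\log\mathcal L^z\big)\le1,
$$
and $\log\mathcal L^z$ is large.
\end{proof}

We can now prove (i). Let $|A|\le1$. By (\ref{rev1}) and Lemma \ref{lem:meet}, each piece multiplies the expected squared norm of a zero-sum vector on $F$ by at most $n^{-2}+4k\kappa^{-1}n^{-\kappa/2}$. By (\ref{chain}) and (\ref{schur}), a concatenation of $O_k(1)$ pieces has $\nu_2\le1/n$. Theorem \ref{thm1} then gives $\nu_\ast\le n^{-c}$. Apply Lemma \ref{lem:dense} with $\varepsilon=n^{-c}$, $\phi=n^{-c_k}$ and $L=O_k(1)$ to get $\Dp\le n^{-2}$.

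For a periodic schedule, consider the basis states with a single qubit in state $|1\rangle$. They show that after $T_{\rm red}$ periods every entry of $W$ is within $n^{-2}$ of $1/n$. Hence these periods have $\nu_1\le1/n$, and $T_{\rm full}\le C_kT_{\rm red}$.

\medskip\noindent(ii) Let $H$ preserve a partition into $m\ge2$ blocks of size $b\ge2$. For large $d$ take
$$
\V=\{1,\dots,b\}\times\{1,\dots,m\}^d,
$$
and call the sets $\{1,\dots,b\}\times\{x\}$ fibres. In round $i=1,\dots,d$, act with a copy of $H$ on the $m$ fibres over each line in direction $i$, using these fibres as its blocks. A group step averages classical values over its clique. So one period has $\nu_1=0$, and appending steps preserves this.

Start from the classical mixture in which exactly two qubits are in state $|1\rangle$, at a uniform pair of nodes lying in a common fibre. Every step of the original period fixes this state. Under $\bar\Phi$, the pair shares a fibre with probability $(b-1)/(n-1)\le1/4$. Hence $T_{\rm full}=\infty$.

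An appended step changes the initial law of the pair by at most $2k/n$ in total variation. All steps are contractions for this distance. After $t\le n/(4kr)$ periods the law has thus changed by at most $2krt/n\le1/2$, and it is still at distance at least $1/4$ from uniform. \qed

\subsection{Proof of Theorem \ref{thm4}}

(i) Each step is an orthogonal projection $P$, so $\E\|Pf\|^2=\langle f,\E Pf\rangle$. Iterating and summing over an orthonormal basis shows that a random schedule of length $t$ satisfies
\begin{equation}\label{ms}
\E\nu_2^2\le n^2(1-\gamma_2)^t,\qquad \E\|W\|_F^2\le1+n(1-\gamma_2)^t .
\end{equation}
For $t=\lceil8\gamma_2^{-1}\log n\rceil$, the schedule is good with probability at least $1-n^{-2}$. The averaged step is positive semidefinite, so (\ref{L0}) gives
$$
(1-\gamma_\ast)^{L_0t}\le n^{-1}+L_0n^{-2}\le n^{-1/2}.
$$
Hence $1-\gamma_\ast\le e^{-\gamma_2/(18L_0)}$ and $\gamma_\ast\geq\gamma_2/(36L_0)$. The other inequality is (\ref{four}).

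\medskip\noindent(ii) Split the schedule into pieces of length $\lceil C/\gamma_2\rceil$, with $C$ depending on $k$. By (i), each averaged piece has $\nu_\ast\le(q/8)^2$. By (\ref{ms}) and (\ref{coll}), its collision probability is at most $1-q/2$. Lemma \ref{lem:dense} gives $\E\Dp\le n^{-2}$ after $O_k(\log n)$ pieces.

For the lower bound, take a Hermitian eigenvector $X$ of the averaged step with $\bar\Phi(X)=0$ and eigenvalue $1-\gamma_\ast$. Splitting $X$ into positive and negative parts gives $\|\Phi(X)\|_1\le\Delta\|X\|_1$ for every schedule. Thus after $t$ steps
$$
\E\Delta\geq(1-\gamma_\ast)^t\geq(1-\gamma_2)^t.
$$
The matrix of one step on ordered pairs has trace at least $(n-k)(n-k-1)$, so $\gamma_2\le1/2$. Therefore $\E\Delta\geq e^{-2\gamma_2t}$, which forces $t\geq\gamma_2^{-1}\log n$. \qed

\subsection{Proof of the Statements in Section \ref{sec:ex}}\label{sec:exproof}

(a) Follow two labels through two sweeps. Just after a round in direction $i$, their $i$th coordinates agree with conditional probability at most $1/k$. Indeed, either they were rotated independently, or they shared a line and remain distinct. They share a line in a round of the second sweep only if their other $d-1$ coordinates agree. This has probability at most $k^{1-d}=k/n$.

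So the second sweep can be coupled with two independent uniform nodes, except with probability $dk/n$. By (\ref{schur}),
$$
\nu_2\le2\sqrt{(dk+1)/n}\le n^{-1/3},
$$
and Theorem \ref{thm1} applies.

\medskip\noindent(b) In one sweep there is a unique path from $a$ to $\sigma a$. Its probability given $\G$ is $k^{-N}$, where $N$ counts the free steps on it. Hence $\E\|\Xi^A\delta_a\|^2=\E k^{-N}$. Two labels that meet in round $i$ differ in coordinate $i$ for the rest of the sweep, so the $d$ partner sets of $a$ are disjoint. By ($*$), the collision probability is at most $(1-q/2)^d=n^{-c_k}$. Now use (a) and Lemma \ref{lem:dense} with $L=O_k(1)$. \qed

\section{Conclusions}

On large networks, the two-qubit reduced states determine the contraction of quantum clique gossiping up to an absolute power, down to the level $1/n$, for cliques of at most $n^{1/5}$ nodes. For bounded cliques they also bound the time to consensus in trace norm. When the cliques are bounded and carry primitive groups, a schedule designed for classical averaging symmetrizes the quantum network with only a constant loss in time. Every imprimitive group admits schedules for which this fails.

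Two questions remain. For composite $k$, we have not shown that a bounded number of pieces with $\nu_2\le1/n$ suffices in trace norm on every schedule; Theorem \ref{thm2} gives $O_k(\log n)$. Also, our trace-norm constants grow exponentially with $k$, and we do not know their true order.

\end{document}
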